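# A Short Proof of the Conditions for Sub-linear Regret in Stochastic Multi-armed Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

A theorem of Kalyanakrishnan (2019) states that a bandit algorithm has sub-linear regret on all instances exactly when it explores every arm infinitely often ($C1$) and is greedy in the limit ($C2$). In this note, we replace its proof by two short lemmas. We also show that one part of the theorem is false as printed: $C2$ is not necessary on instances in which several arms share a positive optimal mean. Our proof covers everything else that the theorem asserts, and our counterexample applies to every one of these instances. A mild weakening of $C2$ restores the equivalence without exception.

## 1 Stochastic Multi-armed Bandits

Let $A$ be a set of $n \geq 2$ arms. An instance $I \in [0,1]^n$ gives each arm $a$ Bernoulli rewards with mean $p_a$. We write $p_\star = \max_a p_a$, and call the arms attaining this maximum *optimal*. On each round $t = 0, 1, \dots$, an algorithm $L$ sees the history $h^t = (a^0, r^0, \dots, a^{t-1}, r^{t-1})$, pulls arm $a^t$ with probability $q_L(a^t \mid h^t)$, and receives a reward $r^t$. Its regret after $T$ rounds is

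$$R^T_{L,I} = p_\star T - \sum_{t=0}^{T-1} \mathbb{E}_{L,I}[r^t].$$

Let $\overline{\mathcal{I}} = [0,1)^n$. With $C1$ and $C2$ as defined in Section 3, Theorem 1 of Kalyanakrishnan [3] makes two claims about every algorithm $L$:

$$\big(\forall I \in \overline{\mathcal{I}} : C1(L,I) \wedge C2(L,I)\big) \implies \big(\forall I \in \overline{\mathcal{I}} : R^T_{L,I} = o(T)\big), \tag{1}$$

$$\big(\forall I \in \overline{\mathcal{I}} : R^T_{L,I} = o(T)\big) \implies \big(\forall I \in \overline{\mathcal{I}} : C1(L,I) \wedge C2(L,I)\big). \tag{2}$$

We prove (1) and the $C1$ part of (2) in full. The $C2$ part of (2) is false on some instances, and we prove it on every instance on which it is true.

## 2 Notation and Background

### 2.1 Random Variables

- $u_a^t$ is the number of pulls of arm $a$ before round $t$, and $\hat p_a^t$ is their average reward (taken to be $0$ if there are none).
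- $\mathit{exploit}^t$ is $1$ if every arm has been pulled before round $t$ and $\hat p^t_{a^t} = \max_a \hat p_a^t$. It is $0$ otherwise.
- $\mathit{optimal}^t$ is $1$ if $a^t$ is an optimal arm, and $0$ otherwise.

The sums of the last two variables over $0 \leq t < T$ are denoted $\mathit{exploit}(T)$ and $\mathit{optimal}(T)$. Since $\mathbb{E}_{L,I}[r^t] = \mathbb{E}_{L,I}[p_{a^t}]$, we have $R^T_{L,I} = \sum_a (p_\star - p_a)\,\mathbb{E}_{L,I}[u_a^T]$. Hence

$$R^T_{L,I} = o(T) \iff \mathbb{E}_{L,I}[\mathit{optimal}(T)]/T \to 1. \tag{3}$$

### 2.2 Probability of a History

A history of length $T$ has probability

$$\mathbb{P}_{L,I}\{h^T\} = \prod_{t=0}^{T-1} q_L(a^t \mid h^t)\, \mathbb{P}_I\{r^t \mid a^t\}. \tag{4}$$

### 2.3 Limit of an Empirical Mean

We may draw an independent sequence of Bernoulli($p_a$) coin tosses for each arm $a$ in advance, and let the $k$-th pull of $a$ reveal its $k$-th toss. Unrevealed tosses are independent of the history, so this standard construction [5, Chapter 4] agrees with (4). Now $\hat p_a^t$ is the average of the first $u_a^t$ tosses. By the strong law of large numbers, almost surely,

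$$u_a^t \to \infty \implies \hat p_a^t \to p_a. \tag{5}$$

## 3 Necessary and Sufficient Conditions

### 3.1 Target Family of Bandit Instances

As in [3], the family of interest is $\overline{\mathcal{I}}$. We call an instance *tied* if it has two or more optimal arms and $p_\star > 0$. An *untied* instance therefore has either a unique optimal arm or all its means equal to $0$. The distinction matters only for the necessity of $C2$.

### 3.2 Infinite Exploration

**Definition 1** ($C1(L,I)$). *For all $u \geq 0$ and $\delta > 0$, some $T \geq u$ satisfies $\mathbb{P}_{L,I}\{\forall a \in A : u_a^T > u\} \geq 1 - \delta$.*

There are finitely many arms, and $u_a^T$ is non-decreasing in $T$. So $C1(L,I)$ is equivalent to

$$\lim_{T \to \infty} \mathbb{P}_{L,I}\{u_a^T \leq u\} = 0 \quad \text{for every arm } a \text{ and integer } u \geq 0. \tag{6}$$

In turn, (6) says that almost surely $u_a^t \to \infty$ for every arm $a$. Our first lemma bounds the probability in (6) by the regret on another instance.

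**Lemma 1.** *If $L$ has sub-linear regret on every instance in $\overline{\mathcal{I}}$ with a unique optimal arm, then $C1(L,I)$ holds for every $I \in \overline{\mathcal{I}}$.*

*Proof.* Fix $I$, $a$ and $u$, and let $c = (1 - p_\star)/2 \in (0, 1/2]$. Obtain $I' \in \overline{\mathcal{I}}$ from $I$ by raising the mean of $a$ to $1 - c$. For $T > u$,

$$R^T_{L,I'} \;\geq\; c\,(T-u)\,\mathbb{P}_{L,I'}\{u_a^T \leq u\} \;\geq\; c^{u+1}(T-u)\,\mathbb{P}_{L,I}\{u_a^T \leq u\}. \tag{7}$$

The first inequality holds because in $I'$, arm $a$ beats every other arm by at least $c$. For the second, take any history with at most $u$ pulls of $a$. Passing from $I$ to $I'$ changes at most $u$ factors in (4), each from a value at most $1$ to a value at least $c$.

Since $R^T_{L,I'} = o(T)$, dividing (7) by $T - u$ gives (6). □

### 3.3 Greed in the Limit

**Definition 2** ($C2(L,I)$). *$\mathbb{E}_{L,I}[\mathit{exploit}(T)]/T \to 1$ as $T \to \infty$.*

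This is the right side of (3) with $\mathit{exploit}$ in place of $\mathit{optimal}$. It remains to compare the two counts, which we do run by run.

**Lemma 2.** *Suppose $C1(L,I)$ holds. Then $C2(L,I)$ implies $R^T_{L,I} = o(T)$. If $I$ is untied, the converse also holds.*

*Proof.* By $C1$ and (5), almost surely every empirical mean converges to its true mean. So there is an almost surely finite round $\tau$ from which onwards all arms have been pulled, and every optimal arm has a higher empirical mean than every non-optimal arm.

For $t \geq \tau$, we thus have $\mathit{exploit}^t \leq \mathit{optimal}^t$. Equality holds if $I$ is untied: a unique optimal arm is then the sole empirical leader, while if all means are $0$, both variables equal $1$.

The rounds before $\tau$ contribute at most $\min(\tau, T)$ to either count, and $\mathbb{E}_{L,I}[\min(\tau,T)/T] \to 0$ by bounded convergence. Therefore

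$$\mathbb{E}_{L,I}[\mathit{exploit}(T)] \leq \mathbb{E}_{L,I}[\mathit{optimal}(T)] + o(T),$$

with equality if $I$ is untied. Both claims now follow from (3), as $\mathit{optimal}(T) \leq T$. □

### 3.4 Final Result

**Theorem 1.** *Let $L$ be any algorithm.*

1. *On every instance $I \in [0,1]^n$, $C1(L,I) \wedge C2(L,I)$ implies $R^T_{L,I} = o(T)$.*
2. *If $R^T_{L,I} = o(T)$ for every untied $I \in \overline{\mathcal{I}}$, then $C1(L,I)$ holds for every $I \in \overline{\mathcal{I}}$, and $C2(L,I)$ holds for every untied $I \in \overline{\mathcal{I}}$.*

*Proof.* The first part is contained in Lemma 2. For the second, Lemma 1 gives $C1$, and then Lemma 2 gives $C2$. □

In particular, (1) holds as printed. The two lemmas also give both (1) and (2) when the quantifiers range over the instances in $\overline{\mathcal{I}}$ with a unique optimal arm.

## 4 Discussion

The proof is now complete. We close by showing that Theorem 1 cannot be extended to any tied instance, repairing $C2$, and comparing our argument with earlier ones.

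### 4.1 Tied Optimal Arms

The proof of Lemma 3 in [3] assumes that when the empirical leaders are optimal, pulling any other arm incurs regret. This fails if the other arm is optimal too. The next result shows that no alternative argument can close the gap.

**Proposition 1.** *There is an algorithm $L^\circ$ with sub-linear regret on all of $[0,1]^n$ such that, on every tied $I \in \overline{\mathcal{I}}$,*

$$\limsup_{T \to \infty} \frac{\mathbb{E}_{L^\circ,I}[\mathit{exploit}(T)]}{T} \leq 1 - \frac{p_\star}{2} < 1.$$

*Hence (2) is false for every $n \geq 2$.*

*Proof.* Number the arms $0, \dots, n-1$. On a square round $t = k^2$, with $k \geq 0$, $L^\circ$ pulls arm $k \bmod n$. On any other round it forms the non-empty set

$$S^t = \{a \in A : \hat p_a^t \geq \max_b \hat p_b^t - t^{-1/8}\}.$$

It pulls the lowest-numbered arm of $S^t$ other than $a^{t-1}$, and repeats $a^{t-1}$ only if $S^t = \{a^{t-1}\}$.

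We first bound the regret. By Hoeffding's inequality, the average of the first $m$ tosses of arm $a$ differs from $p_a$ by more than $m^{-1/3}$ with probability at most $2\exp(-2m^{1/3})$. These bounds are summable, so by the Borel–Cantelli lemma, almost surely only finitely many such deviations occur. The square rounds ensure $u_a^t \geq \lfloor \sqrt{t}/n \rfloor$, and so almost surely

$$|\hat p_a^t - p_a| = O(t^{-1/6}) = o(t^{-1/8}).$$

Consequently $S^t$ is eventually the set of optimal arms, and $\mathit{optimal}(T)/T \to 1$ almost surely. Bounded convergence and (3) give sub-linear regret.

Now let $I \in \overline{\mathcal{I}}$ be tied. From some almost surely finite round $\sigma$ onwards, all empirical means are below $1$ and $|S^t| \geq 2$. Take $t \geq \sigma$ with $t+1$ not a square, so that $a^{t+1} \neq a^t$. If $\mathit{exploit}^t = r^t = 1$, the empirical mean of $a^t$ strictly increases, making it the sole leader on round $t+1$. Then $\mathit{exploit}^{t+1} = 0$. In every case, therefore,

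$$r^t + \mathit{exploit}^t + \mathit{exploit}^{t+1} \leq 2.$$

We have excluded at most $\min(\sigma,T) + \sqrt{T}$ rounds $t < T$, a number whose expectation is $o(T)$. Summing over $t < T$ and taking expectations yields

$$p_\star T - R^T_{L^\circ,I} + 2\,\mathbb{E}_{L^\circ,I}[\mathit{exploit}(T)] \leq 2T + o(T).$$

The claim follows because the regret is $o(T)$. □

For example, on two arms of mean $1/2$, $L^\circ$ has zero regret, yet in the limit it exploits on at most three quarters of its rounds in expectation.

### 4.2 Weaker Form of $C2$

Condition $C2$ charges a full unit for pulling an arm that trails the leader, however slightly. The remedy is to charge only the amount by which it trails, $\mathit{gap}^t = \max_a \hat p_a^t - \hat p^t_{a^t}$.

**Definition 3** ($C2W(L,I)$). *$\sum_{t=0}^{T-1} \mathbb{E}_{L,I}[\mathit{gap}^t] = o(T)$.*

Like $\mathit{exploit}^t$, the variable $\mathit{gap}^t$ can be computed from what the algorithm observes. Since $0 \leq \mathit{gap}^t \leq 1 - \mathit{exploit}^t$, condition $C2$ implies $C2W$.

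**Theorem 2.** *For every algorithm $L$,*

$$\big(\forall I \in \overline{\mathcal{I}} : C1(L,I) \wedge C2W(L,I)\big) \iff \big(\forall I \in \overline{\mathcal{I}} : R^T_{L,I} = o(T)\big).$$

*Proof.* By Lemma 1, either side implies $C1$ on all of $\overline{\mathcal{I}}$. Then (5) gives, almost surely,

$$\big|\mathit{gap}^t - (p_\star - p_{a^t})\big| \leq 2 \max_a |\hat p_a^t - p_a| \to 0.$$

By bounded convergence, the expectation of the left side tends to $0$. Summing over rounds, $\sum_{t<T} \mathbb{E}_{L,I}[\mathit{gap}^t] = R^T_{L,I} + o(T)$. □

### 4.3 Earlier Proofs

The proof in [3] is the only earlier treatment of the whole characterisation that we know of. It uses four lemmas and a corollary, assembled by contraposition. Our argument is shorter for two reasons.

First, the necessity of $C1$ is the single line (7). The instance $I'$ is the one used in Lemma 1 of [3], and the method of changing one arm goes back to Lai and Robbins [4]. Boone [1, Proposition 21] also proves this necessity, for means in $(0,1)$. Both [1] and [3] assume that exploration fails and then bound a likelihood ratio. Observing that both rewards of the changed arm have probability at least $c$ makes the ratio unnecessary. It also covers arms of mean $0$, for which the ratio written in [3] is undefined.

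Second, one comparison of $\mathit{exploit}^t$ with $\mathit{optimal}^t$ after round $\tau$ handles both directions for $C2$. It replaces Lemmas 2, 3 and 4 and Corollary 1 of [3], together with their tail bounds, sample-size thresholds and count of "separated" rounds. The only limit theorems used in Section 3 are the strong law for coin tosses and bounded convergence.

## Acknowledgement

The conditions $C1$ and $C2$ and the characterisation are due to Kalyanakrishnan [3]. The pairing of infinite exploration with greed in the limit appears earlier, under the name GLIE, in Singh et al. [7]. Deriving sub-linear regret from the strong law, and forcing pulls on a sparse set of rounds as $L^\circ$ does, are ideas of Robbins [6]. Cowan and Katehakis [2] develop them for particular policies, and use the fact that greedy pulls are eventually optimal almost surely. We have not seen Proposition 1 or Theorem 2 elsewhere.
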